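\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hb}{\bar h}
\newcommand{\wQ}{\widetilde Q}
\newcommand{\TV}{d_{\rm TV}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Sharp FCLT for EM scheme with decreasing step sizes]{Necessary and sufficient step-size conditions in the functional central limit theorem for the Euler--Maruyama scheme}
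\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Euler--Maruyama (EM) scheme of a dissipative stochastic differential equation with Lipschitz drift and additive noise. Let the step sizes $\eta_k\downarrow0$ be arbitrary subject to $\sum\eta_k=\infty$, and put $T_n=\eta_1^{-1}+\cdots+\eta_n^{-1}$. We prove that the unweighted averages of the scheme satisfy the central limit theorem (CLT), or equivalently its functional version (FCLT), for all Borel test functions of polynomial growth if and only if
\[
\eta_n^2T_n\to\infty\qquad\text{and}\qquad n\eta_n^3\to0 .
\]
Both conditions are necessary for every drift, even for smooth compactly supported test functions. Pei and Xu had obtained sufficient conditions for Lipschitz test functions. We also describe what happens outside this range:
\begin{itemize}
\item[(i)] after centering at the mean, the FCLT for any one non-constant test function is equivalent to the first condition alone;
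\item[(ii)] for every step-size sequence we identify the limit laws of the centered sums. If the first condition fails, no normalization makes the sums of a non-constant sublinear test function asymptotically normal;
\item[(iii)] for $\eta_k\sim c/k$ the limit is an exponentially discounted integral along the stationary diffusion. This solves a problem of Pei and Xu.
\end{itemize}
\end{abstract}
\maketitle

\section{Introduction}
Let $\{B_t\}_{t\ge0}$ be a standard Brownian motion in $\R^d$ and $\sigma$ an invertible matrix. This paper concerns the stochastic differential equation (SDE)
\begin{equation}\label{SDE}
{\rm d}X_t=b(X_t)\dd t+\sigma\dd B_t,
\end{equation}
with a Lipschitz and dissipative drift $b$ (Assumption \ref{A1}). Its invariant probability measure $\pi$ is commonly approximated through the Euler--Maruyama (EM) scheme
\begin{equation}\label{EM}
\theta_{k+1}=\theta_k+\eta_{k+1}b(\theta_k)+\sqrt{\eta_{k+1}}\,\sigma\xi_{k+1},\qquad\theta_0=x,
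\end{equation}
where the $\xi_k$ are independent $\mathcal N(0,I_d)$ vectors and $\eta_k\downarrow0$. Put $t_0=T_0=0$ and
\[
t_n:=\sum_{k=1}^n\eta_k,\qquad T_n:=\sum_{k=1}^n\frac1{\eta_k},\qquad\Pi_n:=\frac1n\sum_{k=0}^{n-1}\delta_{\theta_k}.
\]
For a test function $h$ we write $\hb:=h-\pi(h)$, $S_0:=0$ and
\[
S_n:=\sum_{k=0}^{n-1}\hb(\theta_k)=n[\Pi_n(h)-\pi(h)].
\]
We determine exactly which step sizes yield a central limit theorem (CLT) for $S_n/\sqrt{T_n}$ and a functional central limit theorem (FCLT) for the associated process. We also find the limit laws that appear for the other step sizes.

\subsection{Related work}
The closest work is Pei and Xu (2025). For Lipschitz $h$ they prove the CLT when $\eta_1$ is small, $\eta_n^2T_n\to\infty$, and
\begin{equation}\label{PX1}
\eta_{k-1}-\eta_k\le c\eta_k^2,\qquad\sum_k\eta_k^{2-\epsilon}<\infty\quad\text{for some }\epsilon\in(0,1).
\end{equation}
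Their FCLT has a time-changed Brownian motion as its limit. It needs a modulus of continuity for the time change, and also
\begin{equation}\label{PX2}
(1+t_n)^{1/p}\big/\big(\eta_n\sqrt{T_n}\big)\to0\quad\text{for some }p>1.
\end{equation}
For $\eta_k$ proportional to $k^{-\beta}$ these conditions mean $1/2<\beta<1$. On the basis of simulations they conjecture that both theorems fail for $\eta_k=1/k$, and their Problem 2.10 asks for the limit law in that case.

For averages weighted by the step sizes and for smooth functions of the form $\cA\varphi$, where $\cA$ is the generator, the CLT goes back to Lamberton and Pag\`es (2002), who found that a bias appears at $\beta=1/3$. Other weights, functionals and schemes are studied by Lamberton and Pag\`es (2003), Pag\`es and Panloup (2012), Teh, Thiery and Vollmer (2016), and Pag\`es and Rey (2018). So the exponent $1/3$ is classical for smooth data, as is the first-order bias expansion of Talay and Tubaro (1990) that explains it. Constant step sizes are treated by Lu, Tan and Xu (2022).

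The case $\eta_k\sim c/k$ has an analogue for finite Markov chains whose jump probabilities decay like $c/k$. Their occupation measures have random limits; see Dietz and Sethuraman (2007), Engl\"ander and Volkov (2018), and Bouguet and Cloez (2018). Theorem \ref{ThmCrit} is the counterpart of these results for \eqref{EM}.

\subsection{Contributions and approach}
Our main result, Theorem \ref{ThmMain}, is an equivalence that holds for every non-increasing step-size sequence with $\eta_k\to0$ and $\sum\eta_k=\infty$. Its sufficiency part replaces \eqref{PX1} and \eqref{PX2} by $n\eta_n^3\to0$ and allows discontinuous $h$. Its necessity part shows that no further weakening is possible, whatever the drift. We know of no earlier characterization of this kind for \eqref{EM}.

We do not apply Taylor's formula to the solution of the Poisson equation. Instead we write $S_n-\E S_n$ as the integral of an exponentially mixing process against a monotone weight. The distant past contributes a Gaussian variable. The recent past contributes an independent functional of the stationary diffusion, which vanishes along the whole sequence exactly when $\eta_n^2T_n\to\infty$. A spectral argument shows that this functional is otherwise non-degenerate. For sublinear $h$ its tails are lighter than those of any Gaussian law, and this gives necessity.

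The mean $\E S_n$ needs a separate argument, because $h$ has no derivative, $b$ has only one, and the steps may drop abruptly. Using the Fourier multiplier $y/(e^y-1)$, we construct an approximately invariant density whose one-step error is $\eta^2$ times a divergence. A first-order gradient bound is then enough to expand the bias.

Several tools are borrowed. Mixing is proved as in Hairer and Mattingly (2011). The gradient bound uses the coupling by change of measure of Arnaudon, Thalmaier and Wang (2006), and the Girsanov comparison with \eqref{SDE} is as in Dalalyan (2017). Comparison with a homogeneous process on finite windows underlies Bena\"im, Bouguet and Cloez (2017). The Gaussian part uses Bernstein's blocks; compare Peligrad and Utev (1997). Modified invariant densities appear, for smooth data, in Debussche and Faou (2012).

\subsection{Notations}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $V_p(z):=(1+|z|^2)^{p/2}$ and $[f]_p:=\sup|f|/V_p$. The class $\cP$ consists of the Borel functions $f:\R^d\to\R$ with $[f]_p<\infty$ for some $p\ge1$. We call $h\in\cP$ \emph{non-constant} if it is not Lebesgue-a.e.\ constant, and \emph{sublinear} if $h(z)=o(|z|)$ as $|z|\to\infty$. We use $\|\cdot\|_q$ for Lebesgue norms on $\R$ and $\|\cdot\|_{L^q}$ for norms of random variables. The total variation distance $\TV$ takes values in $[0,1]$, the symbol $\Rightarrow$ denotes weak convergence, and $B^1$ is a real standard Brownian motion.

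The semigroup of \eqref{SDE} is $P_t$, and its generator is $\cA f=\langle b,\nabla f\rangle+\frac12{\rm tr}(\sigma\sigma^\intercal\nabla^2f)$. We denote by $\{X^*_t\}_{t\in\R}$ the stationary solution, and put $\Lambda(r):=\E[\hb(X^*_0)\hb(X^*_r)]$. The constants $C,\lambda>0$ may change from line to line. They may depend on $b,\sigma,x,h,p$ and the sequence $\{\eta_k\}$, but never on time indices.

\subsection{Organization of this paper}
Section \ref{SecMain} states the results, and Section \ref{SecAux} collects the tools. Section \ref{SecCLT} proves Theorems \ref{ThmMain} and \ref{ThmFluc}. It uses the description of the limit laws and the bias expansion, which are proved independently in Sections \ref{SecLim} and \ref{SecBias}. The lemmas are proved in the appendices.

\section{Assumptions and main results}\label{SecMain}
\subsection{Assumptions}
The following two assumptions are in force throughout the paper.

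\begin{assumption}\label{A1}
The matrix $\sigma$ is invertible, and there are $L,K_1,K_2>0$ such that
\[
|b(y)-b(z)|\le L|y-z|,\qquad\langle z,b(z)\rangle\le-K_1|z|^2+K_2,\qquad y,z\in\R^d.
\]
\end{assumption}

\begin{assumption}\label{A2}
$1\ge\eta_1\ge\eta_2\ge\cdots>0$, $\eta_k\to0$ and $t_n\to\infty$.
\end{assumption}

Assumption \ref{A1} follows from the two-point dissipativity condition of Pei and Xu (2025), together with their Lipschitz and invertibility conditions. It is classical that under Assumption \ref{A1} the measure $\pi$ exists, is unique, has all moments, and is equivalent to Lebesgue measure. Our results involve a lower and an upper condition on the step sizes:
\begin{gather}
\eta_n^2T_n\to\infty,\tag{L}\label{L}\\
n\eta_n^3\to0.\tag{U}\label{U}
\end{gather}

\begin{remark}\label{RemU}
Condition \eqref{U} is equivalent to $t_n^2/T_n\to0$. Indeed, monotonicity gives $t_n^2/T_n\ge n\eta_n^3$. Conversely, \eqref{U} gives $t_n=o(n^{2/3})$ and $T_n/n^{4/3}\to\infty$.
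\end{remark}

\subsection{The main results}
For $h\in\cP$, let $\varphi:=-\int_0^\infty P_t\hb\dd t$ be the solution of the Poisson equation $\cA\varphi=\hb$; see Lemma \ref{LemPoisson}. Let $\varpi$ be the density of $\pi$. Define the variance and the bias coefficient by
\begin{equation}\label{vmu}
v(h):=\pi(|\sigma^\intercal\nabla\varphi|^2),\qquad
\mu(h):=\frac12\int h\dv(\varpi b)\dd z+\frac12\pi\big(\langle(\nabla b)b,\nabla\varphi\rangle\big),
\end{equation}
where $\nabla b$ is the Jacobian matrix, defined almost everywhere. Section \ref{SecBias} shows that $\mu(h)$ is well defined. Let $W_n\in C[0,1]$ be the polygonal line through the points
\[
\big(T_k/T_n,\ S_k/\sqrt{T_n}\big),\qquad0\le k\le n.
\]

\begin{theorem}\label{ThmMain}
The following statements are equivalent.
\begin{itemize}
\item[(a)] Conditions \eqref{L} and \eqref{U} hold.
\item[(b)] For every $h\in\cP$, $W_n\Rightarrow\sqrt{v(h)}\,B^1$ in $C[0,1]$.
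\item[(c)] For every $h\in C_c^\infty(\R^d)$,
\begin{equation}\label{CLT}
\frac n{\sqrt{T_n}}[\Pi_n(h)-\pi(h)]\Rightarrow\mathcal N(0,v(h)).
\end{equation}
\end{itemize}
If $a(t):=\lim_nT_{\lfloor nt\rfloor}/T_n$ exists and is continuous on $[0,1]$, they are also equivalent to:
\begin{itemize}
\item[(d)] For every $h\in\cP$, in $D[0,1]$,
\begin{equation}\label{FCLT}
\Big\{\frac{\lfloor nt\rfloor}{\sqrt{T_n}}[\Pi_{\lfloor nt\rfloor}(h)-\pi(h)]\Big\}_{t\in[0,1]}\Rightarrow\sqrt{v(h)}\,\{B^1_{a(t)}\}_{t\in[0,1]}.
\end{equation}
\end{itemize}
Moreover, the convergence in {\rm(b)} for a single $h$ with $\mu(h)\ne0$ already implies {\rm(a)}.
\end{theorem}

Condition \eqref{U} only concerns the centering. Condition \eqref{L} is needed for each individual test function, however the sums are centered.

\begin{theorem}\label{ThmFluc}
Let $h\in\cP$.
\begin{itemize}
\item[(i)] If \eqref{L} holds, then $W_n-\E W_n\Rightarrow\sqrt{v(h)}\,B^1$ in $C[0,1]$.
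\item[(ii)] If \eqref{L} fails, there are no deterministic $m_n\in C[0,1]$ and $\varsigma>0$ such that $W_n-m_n\Rightarrow\varsigma B^1$.
\item[(iii)] If \eqref{L} fails and $h$ is non-constant and sublinear, there are no numbers $m_n\in\R$ and $s_n>0$ such that $(S_n-m_n)/s_n\Rightarrow\mathcal N(0,1)$.
\end{itemize}
\end{theorem}

Since $v(h)>0$ for non-constant $h$, the convergence in (i) for any one such $h$ is equivalent to \eqref{L}.

\medskip
\noindent\underline{\bf Two examples.} Suppose that $\eta_k$ is regularly varying with index $-\beta$. Karamata's theorem gives $a(t)=t^{1+\beta}$ and $\eta_n^2T_n\sim n\eta_n/(1+\beta)$. Hence \eqref{FCLT} holds for all $h\in\cP$ if and only if $n^{-1}\ll\eta_n\ll n^{-1/3}$. This includes $\eta_k=k^{-\beta}$ with $1/3<\beta\le1/2$, which violates \eqref{PX1}, and $\eta_k\sim(\log\log k)/k$, which violates \eqref{PX2}.

In general \eqref{L} is more than a lower bound on $\eta_n$. Let $n_1=8$ and $n_{j+1}=n_j^2$. Put $\eta_k=n_j^{-4/5}$ for $n_j\le k<n_j^{4/3}$, and $\eta_k=k^{-3/5}$ for all other $k$. This sequence is non-increasing and lies between $k^{-4/5}$ and $k^{-3/5}$, both of which satisfy \eqref{L} and \eqref{U}. However $\eta_{n_j}^2T_{n_j}\le3$, so the CLT fails for every bounded non-constant $h$.

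\subsection{By-products of independent interest}
The next two theorems need neither \eqref{L} nor \eqref{U}. Define
\begin{equation}\label{w}
w(s):=1/\eta_{k+1}\quad\text{for }s\in[t_k,t_{k+1}),\qquad w(s):=0\quad\text{for }s<0.
\end{equation}
For $t_n\ge1$ and $s>0$, put
\[
N_n^2:=\Big(\int_{t_n-1}^{t_n}w\Big)^2+\int_0^{t_n-1}w^2,\qquad g_n(s):=\frac{w(t_n-s)}{N_n}.
\]
Each $g_n$ is non-increasing and satisfies $(\int_0^1g_n)^2+\int_1^\infty g_n^2=1$, so $g_n(s)\le\max(1,1/s)$. By Helly's theorem and Fatou's lemma, every subsequence has a further subsequence along which
\begin{equation}\label{profile}
g_n\to g\ \text{ a.e.},\qquad\int_0^1g_n\to\alpha+\int_0^1g,\qquad\int_1^\infty g_n^2\to\gamma+\int_1^\infty g^2,
\end{equation}
for some non-increasing $g\ge0$ and some $\alpha,\gamma\ge0$. The following theorem therefore describes all limit laws of $(S_n-\E S_n)/N_n$.

\begin{theorem}\label{ThmLim}
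Let $h\in\cP$. Along any subsequence satisfying \eqref{profile},
\[
\frac{S_n-\E S_n}{N_n}\Rightarrow Z+\sqrt{\gamma v(h)}\,\zeta,\qquad Z:=\alpha\hb(X^*_0)+\int_0^\infty g(s)\hb(X^*_{-s})\dd s.
\]
Here the integral converges in $L^2$, and $\zeta\sim\mathcal N(0,1)$ is independent of $X^*$. If $h$ is non-constant and $\alpha+\int_0^1g>0$, then $\Var Z>0$. If in addition $h$ is sublinear, the limit law is not Gaussian.
\end{theorem}

\begin{theorem}\label{ThmBias}
For every $h\in\cP$,
\[
\E S_n=\mu(h)\,t_n+o\big(t_n+\sqrt{T_n}\big).
\]
For every $b$ and $\sigma$ satisfying Assumption \ref{A1}, there is $h\in C_c^\infty(\R^d)$ with $\mu(h)\ne0$.
\end{theorem}

For instance, let $\eta_k=k^{-\beta}$. Theorems \ref{ThmFluc} and \ref{ThmBias} give $S_n/\sqrt{T_n}\Rightarrow\mathcal N(\sqrt3\,\mu(h),v(h))$ when $\beta=1/3$. They give $S_n/t_n\to\mu(h)$ in probability when $0<\beta<1/3$.

\subsection{Discussion of the critical case}
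The case $c=1$ of the next theorem answers Problem 2.10 of Pei and Xu (2025).

\begin{theorem}\label{ThmCrit}
Suppose that $n\eta_n\to c\in[0,\infty)$, and let $h\in\cP$. Then, in $D[0,1]$,
\begin{equation}\label{critpath}
\Big\{\frac{S_{\lfloor nt\rfloor}}n\Big\}_{t\in[0,1]}\Rightarrow\Big\{\int_0^t\hb(X^*_{c\log u})\dd u\Big\}_{t\in[0,1]}.
\end{equation}
If $c>0$, then
\begin{equation}\label{critlaw}
\frac n{\sqrt{T_n}}[\Pi_n(h)-\pi(h)]\Rightarrow Z_c:=\sqrt{\frac2c}\int_0^\infty e^{-s/c}\,\hb(X^*_{-s})\dd s,
\end{equation}
and $\Var Z_c=2\int_0^\infty e^{-r/c}\Lambda(r)\dd r$. For $c>0$ and non-constant $h$:
\begin{itemize}
\item[(i)] $\Pi_n(h)$ does not converge to $\pi(h)$ in probability, and \eqref{FCLT} fails;
\item[(ii)] if $h$ is sublinear, $Z_c$ is not Gaussian;
\item[(iii)] if \eqref{SDE} is reversible, then $\Var Z_c<v(h)$, so \eqref{CLT} fails.
\end{itemize}
\end{theorem}

\begin{remark}
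The conjectured failure of the CLT has exceptions. Take $\eta_k=1/k$, $\sigma=I_2$, $b(z)=(-z_1-\sqrt2z_2,\sqrt2z_1-z_2)$ and $h(z)=z_1$. Then $X^*$ is Gaussian and $\Lambda(r)=\frac12e^{-|r|}\cos(\sqrt2r)$. Hence $\Var Z_1=\frac13=v(h)$, and \eqref{CLT} holds for this $h$. In particular, $o(|z|)$ cannot be replaced by $O(|z|)$ in Theorem \ref{ThmFluc}(iii).
\end{remark}

\begin{remark}
The simulations of Pei and Xu use $d=\sigma=c=1$ and $b(z)=-z+\sin z$, with $h(z)=(1+z^2)^{-1}$, $\sin z$ and $z$. In all three cases $Z_1$ is non-Gaussian. The first two are covered by (ii).

For $h(z)=z$, note that $X^*$ stays within distance $1$ of the stationary Ornstein--Uhlenbeck process with drift $-z$ and the same noise. So $Z_1$ is within $\sqrt2$ of an $\mathcal N(0,\frac12)$ variable. Comparing tails, $Z_1$ can be Gaussian only if $\Var Z_1=\frac12$. Now $\varpi\propto e^{-U}$ with $U(z)=z^2+2\cos z$ and $U''\le z^2$. Thus $m:=\pi(z^2)$ satisfies
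\[
1=\pi(zU')^2\le m\,\pi(U'^2)=m\,\pi(U'')\le m^2.
\]
By reversibility, $\Lambda$ is the Laplace transform of a positive measure with mass $m$ and first moment $\frac12$. Jensen's inequality gives $\Lambda(r)\ge me^{-r/(2m)}\ge e^{-r/2}$ for $r\ge0$, so $\Var Z_1\ge\frac43$.
\end{remark}

\section{Decomposition, Poisson equation and auxiliary lemmas}\label{SecAux}
\subsection{The strategy}
Fix $h\in\cP$. Put $H_s:=h(\theta_k)-\E h(\theta_k)$ for $s\in[t_k,t_{k+1})$, and $H_s:=0$ for $s<0$. With $w$ as in \eqref{w},
\begin{equation}\label{decomp}
S_n=\int_0^{t_n}w(s)H_s\dd s+\E S_n,\qquad T_n=\int_0^{t_n}w(s)^2\dd s.
\end{equation}
Condition \eqref{L} says that the normalized weight $w/\sqrt{T_n}$ tends to zero uniformly on $[0,t_n)$. The lemmas below, proved in Appendix \ref{AppA}, show that $H$ mixes exponentially fast and is locally close to $\hb(X^*)$.

\subsection{Transition kernels and the Poisson equation}
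Put $\Phi_\eta(z):=z+\eta b(z)$ and $G_\eta f(z):=\E f(z+\sqrt\eta\,\sigma\xi_1)$. One step of \eqref{EM} has the kernel $Q_\eta f:=(G_\eta f)\circ\Phi_\eta$. Let
\[
Q_{i,j}:=Q_{\eta_{i+1}}\cdots Q_{\eta_j},\qquad\wQ_{k,j}:=G_{\eta_k}Q_{k,j},
\]
where $Q_{j,j}$ is the identity. Thus $Q_{k-1,j}f=(\wQ_{k,j}f)\circ\Phi_{\eta_k}$. We realize $\theta_k$ as $Y_{t_k}$, where ${\rm d}Y_t=b(Y_{t_k})\dd t+\sigma\dd B_t$ on $[t_k,t_{k+1}]$.

We use one standard fact: for $f\in\cP$, the function $P_tf(z)$ is of class $C^{1,2}$ on $(0,\infty)\times\R^d$ and solves $\partial_tP_tf=\cA P_tf$. For bounded continuous $f$ see Lorenzi and Bertoldi (2007, Chapter 2). Interior Schauder estimates and approximation extend it to $\cP$.

\begin{lemma}\label{LemKernel}
Let $p\ge1$. There are $C,\lambda>0$ such that, with $\omega(t):=t^{-1/2}e^{-\lambda t}$, the following bounds hold whenever $[f]_p\le1$, $0\le i\le j$, $1\le k\le j$ and $t>0$:
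\begin{gather}
P_tV_p\le Ce^{-\lambda t}V_p+C,\qquad Q_{i,j}V_p\le Ce^{-\lambda(t_j-t_i)}V_p+C,\label{mom}\\
|P_tf-\pi(f)|\le Ce^{-\lambda t}V_p,\label{ergP}\\
|Q_{i,j}f(y)-Q_{i,j}f(z)|\le Ce^{-\lambda(t_j-t_i)}[V_p(y)+V_p(z)],\label{ergQ}\\
|\nabla P_tf|\le C\omega(t)V_p,\qquad|\nabla\wQ_{k,j}f|\le C\omega(t_j-t_{k-1})V_p.\label{grad}
\end{gather}
Moreover, given $Y_{t_i}=X_0=z$, for every $R>0$,
\begin{equation}\label{girs}
\TV\big({\rm Law}\{Y_{t_i+s}\}_{0\le s\le R},\,{\rm Law}\{X_s\}_{0\le s\le R}\big)\le C\sqrt{R\eta_{i+1}}\,V_1(z).
\end{equation}
\end{lemma}

By \eqref{ergP}, $|\Lambda(r)|\le Ce^{-\lambda|r|}$. Since $P_t$ is strongly continuous on $L^2(\pi)$, the function $\Lambda$ is continuous, and $s\mapsto\hb(X^*_s)$ is continuous in $L^2$.

\begin{lemma}\label{LemPoisson}
The function $\varphi$ is $C^1$, both $\varphi$ and $|\nabla\varphi|$ belong to $\cP$, and $P_t\varphi-\varphi=\int_0^tP_s\hb\dd s$. One has $v(h)=2\int_0^\infty\Lambda(r)\dd r$, and $v(h)>0$ if $h$ is non-constant. For bounded Borel $f:[0,R]\to\R$ and $u_t:=\int_t^Rf(s)P_{s-t}\hb\dd s$,
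\begin{equation}\label{rep}
\int_0^Rf(s)\hb(X^*_s)\dd s=u_0(X^*_0)+\int_0^R\langle\sigma^\intercal\nabla u_t(X^*_t),{\rm d}B_t\rangle.
\end{equation}
\end{lemma}

\subsection{Weighted integrals of the scheme}

\begin{lemma}\label{LemMix}
Let $s\le t$. Then $|\E H_sH_t|\le Ce^{-\lambda(t-s)}$. If $U$ and $U'$ are complex random variables bounded by $1$, measurable with respect to $\{H_r\}_{r\le s}$ and $\{H_r\}_{r\ge t}$ respectively, then
\begin{equation}\label{mix}
|\E UU'-\E U\,\E U'|\le Ce^{-\lambda(t-s)}.
\end{equation}
For every bounded Borel $f:\R\to\R$ with compact support,
\begin{equation}\label{L4}
\Big\|\int f(s)H_s\dd s\Big\|_{L^4}\le C\min(\|f\|_1,\|f\|_2).
\end{equation}
The bound \eqref{L4} also holds with $\hb(X^*_s)$ in place of $H_s$.
\end{lemma}

\begin{lemma}\label{LemCoup}
One has $\E\hb(\theta_k)\to0$. Moreover, for each $t>0$ the scheme and $X^*$ can be coupled in such a way that, for every $R>0$,
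\[
\lim_{t\to\infty}\ \sup_{|s|\le R}\|H_{t+s}-\hb(X^*_s)\|_{L^2}=0.
\]
\end{lemma}

\begin{lemma}\label{LemGauss}
Let $f_n\ge0$ be monotone on a bounded interval $I_n\subset[0,\infty)$ and zero elsewhere, with $\|f_n\|_\infty\to0$. Let $I_n$ be divided into consecutive intervals $I_n^1,\dots,I_n^m$, where $m$ is fixed and $\int_{I_n^i}f_n^2\to\ell_i<\infty$. Then the variables $\int_{I_n^i}f_n(s)H_s\dd s$ converge jointly in law to independent $\mathcal N(0,\ell_iv(h))$ variables.
\end{lemma}

\section{Proof of Theorems \ref{ThmMain} and \ref{ThmFluc} (CLT and FCLT)}\label{SecCLT}
\begin{proof}[Proof of Theorem \ref{ThmFluc}]
Define $\tau_n(u)\in[0,t_n]$ by $\int_0^{\tau_n(u)}w^2=uT_n$. Since $w$ and $H$ are constant between grid points,
\begin{equation}\label{Wn}
\overline W_n(u):=W_n(u)-\E W_n(u)=\frac1{\sqrt{T_n}}\int_0^{\tau_n(u)}w(s)H_s\dd s.
\end{equation}

\underline{Proof of (i).} By \eqref{L4}, $\E|\overline W_n(u)-\overline W_n(u')|^4\le C|u-u'|^2$, so $\{\overline W_n\}$ is tight in $C[0,1]$. Under \eqref{L}, Lemma \ref{LemGauss} applies to $f_n=T_n^{-1/2}w1_{[0,t_n)}$ and gives the convergence of the finite-dimensional distributions.

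\underline{Proof of (ii).} Suppose that $\eta_n^2T_n\le A$ for all $n$ in an infinite set, and let $n\to\infty$ in that set. Fix $\delta\in(0,1)$, and let $n'$ be the first index with $t_{n'}\ge t_n+\delta$. For large $n$,
\begin{equation}\label{nprime}
\delta\le t_{n'}-t_n\le2\delta,\qquad T_{n'}-T_n\ge\delta/\eta_n^2\ge\delta T_n/A.
\end{equation}
Put $u_\delta:=(1+\delta/A)^{-1}$. Then $\tau_{n'}(u_\delta)\ge t_n$, so the interval $[\tau_{n'}(u_\delta),t_{n'}]$ has length at most $2\delta$. By \eqref{Wn}, the $\|f\|_1$ bound in \eqref{L4}, and the Cauchy--Schwarz inequality,
\[
\Var\big(W_{n'}(1)-W_{n'}(u_\delta)\big)\le C\delta(1-u_\delta),
\]
with $C$ independent of $\delta$. The variance is unaffected by centering and is lower semicontinuous under weak convergence. If $W_n-m_n\Rightarrow\varsigma B^1$, we obtain $\varsigma^2\le C\delta$ for every $\delta$. Hence $\varsigma=0$.

\underline{Proof of (iii).} Take $\delta=1/2$ in \eqref{nprime}. Then
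\[
\int_{t_{n'}-1}^{t_{n'}}w\ge\frac1{2\eta_n},\qquad\int_0^{t_{n'}-1}w^2\le T_n\le\frac A{\eta_n^2},
\]
and therefore $\int_0^1g_{n'}\ge(1+4A)^{-1/2}$. Choose a subsequence of the indices $n'$ that satisfies \eqref{profile}. Along it, Theorem \ref{ThmLim} gives a non-degenerate, non-Gaussian limit. By the convergence of types theorem, no affine normalization of $S_n$ converges to $\mathcal N(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Assume (a). Theorem \ref{ThmBias} and Remark \ref{RemU} give $\E S_k=o(\sqrt{T_k})$. Hence $\sup_u|\E W_n(u)|=\max_{k\le n}|\E S_k|/\sqrt{T_n}\to0$, and (b) follows from Theorem \ref{ThmFluc}(i).

Each of (b) and (d) implies (c), by evaluation at time $1$. If $a$ exists and is continuous, the monotone functions $T_{\lfloor nt\rfloor}/T_n$ converge to it uniformly. The process in \eqref{FCLT} equals $W_n(T_{\lfloor nt\rfloor}/T_n)$, so (b) implies (d).

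Assume (c). By Theorem \ref{ThmBias} there is $h\in C_c^\infty(\R^d)$ with $\mu(h)\ne0$. It is non-constant, because $\mu$ vanishes on constants. Theorem \ref{ThmFluc}(iii) then gives \eqref{L}. Now $S_n/\sqrt{T_n}$ and $(S_n-\E S_n)/\sqrt{T_n}$ have the same limit law, so $\E S_n=o(\sqrt{T_n})$. By Theorem \ref{ThmBias}, $(|\mu(h)|-o(1))t_n\le o(\sqrt{T_n})$. This is \eqref{U}, by Remark \ref{RemU}.

The last assertion is proved in the same way, with Theorem \ref{ThmFluc}(ii) and $v(h)>0$ in place of Theorem \ref{ThmFluc}(iii).
\end{proof}

\section{Proof of Theorems \ref{ThmLim} and \ref{ThmCrit} (limit laws)}\label{SecLim}
Non-Gaussianity will follow from an exponential bound, proved in Appendix \ref{AppB}.

\begin{lemma}\label{LemExp}
If $[h]_1<\infty$, there is $C>0$ such that, for all bounded Borel $f:\R\to\R$ with compact support,
\[
\log\E\exp\Big(\int f(s)\hb(X^*_s)\dd s\Big)\le C(1+\|f\|_2^2).
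\]
Also, $\pi(e^{\beta_0|z|^2})<\infty$ for some $\beta_0>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{ThmLim}]
Let $\nu:=\alpha\delta_0+g(s)\dd s$ and $Z(R):=\int_{[0,R]}\hb(X^*_{-s})\,\nu({\rm d}s)$ for $R\ge1$. Since $\int_1^\infty g^2<\infty$, the bound \eqref{L4} shows that $Z(R)$ converges in $L^2$ as $R\to\infty$. Its limit is $Z$.

\underline{Convergence.} By \eqref{decomp},
\[
\frac{S_n-\E S_n}{N_n}=\int_0^\infty g_n(s)H_{t_n-s}\dd s.
\]
For fixed $R$, the measures $g_n(s)\dd s$ converge weakly to $\nu$ on $[0,R]$, and $s\mapsto\hb(X^*_{-s})$ is continuous in $L^2$. Under the coupling of Lemma \ref{LemCoup} with $t=t_n$, it follows that
\[
\Big\|\int_0^Rg_n(s)H_{t_n-s}\dd s-Z(R)\Big\|_{L^2}+\int_1^{2R}|g_n^2-g^2|\to0.
\]
The same then holds with $R=r_n$, for some $r_n\to\infty$ with $2r_n<t_n$.

Split the integral at $r_n$ and $2r_n$. The first piece converges in law to $Z$. The second tends to zero by \eqref{L4}, since $\int_{r_n}^{2r_n}g_n^2\to0$. For the third piece, $\int_{2r_n}^\infty g_n^2\to\gamma$, and monotonicity gives $g_n(2r_n)^2\le1/(2r_n-1)$. By Lemma \ref{LemGauss} it converges to $\mathcal N(0,\gamma v(h))$. The first and third pieces are asymptotically independent by \eqref{mix}.

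\underline{Non-degeneracy.} Let $h$ be non-constant, so that $\Lambda(0)>0$. The function $\Lambda$ is continuous, positive definite and exponentially decaying. Its Fourier transform $\widehat\Lambda$ is therefore non-negative, integrable, bounded, real analytic and not identically zero. Hence $\widehat\Lambda>0$ almost everywhere. Since $g\in L^1+L^2$, computing the variance of $Z(R)$ and letting $R\to\infty$ gives
\[
\Var Z=\frac1{2\pi}\int_\R|\alpha+\widehat g(y)|^2\,\widehat\Lambda(y)\dd y.
\]
This vanishes only if $\widehat\nu=0$, that is, only if $\nu=0$.

\underline{Non-Gaussianity.} Let $h$ also be sublinear. For every $\varepsilon>0$ we have $|\hb(z)|\le C_\varepsilon+\varepsilon|z|$, and $\pi(e^{\beta_0|z|^2})<\infty$. Hence $\log\pi(e^{u\hb})=o(u^2)$ as $u\to\infty$. For fixed $R$, Jensen's inequality and stationarity give
\[
\log\E e^{2uZ(R)}\le\log\pi\big(e^{2u\nu([0,R])\hb}\big)=o(u^2).
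\]
By Lemma \ref{LemExp} and Fatou's lemma,
\[
\log\E e^{2u(Z-Z(R))}\le C\Big(1+4u^2\int_R^\infty g^2\Big).
\]
The Cauchy--Schwarz inequality now gives $\limsup_{u\to\infty}u^{-2}\log\E e^{uZ}\le2C\int_R^\infty g^2$. Letting $R\to\infty$, we find $\log\E e^{uZ}=o(u^2)$. Since $\Var Z>0$, the variable $Z$ is not Gaussian. By Cram\'er's decomposition theorem, neither is $Z+\sqrt{\gamma v(h)}\,\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmCrit}]
For each $u\in(0,1]$ we have $t_{\lfloor nu\rfloor}-t_n\to c\log u$. Under the coupling of Lemma \ref{LemCoup} with $t=t_n$,
\[
\|\hb(\theta_{\lfloor nu\rfloor})-\hb(X^*_{c\log u})\|_{L^2}\to0.
\]
These norms are bounded uniformly in $n$ and $u$ by \eqref{mom}. Hence
\[
\E\int_0^1|\hb(\theta_{\lfloor nu\rfloor})-\hb(X^*_{c\log u})|\dd u\to0.
\]
Since $S_{\lfloor nt\rfloor}/n=\int_0^{\lfloor nt\rfloor/n}\hb(\theta_{\lfloor nu\rfloor})\dd u$ and the limit process is continuous, \eqref{critpath} follows.

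For $c>0$ we have $T_n\sim n^2/(2c)$, and the substitution $u=e^{-s/c}$ gives \eqref{critlaw}. The variance is computed by Fubini's theorem.

Up to a positive factor, $Z_c$ is the variable $Z$ of the preceding proof with $\alpha=0$ and $g(s)=e^{-s/c}$. That proof gives $\Var Z_c>0$, which is the first claim of (i), and it also gives (ii). The limit in \eqref{critpath} has absolutely continuous paths, whereas $v(h)>0$ and $a(t)=t^2$. So \eqref{FCLT} fails. In the reversible case $\Lambda(r)=\pi(|P_{r/2}\hb|^2)\ge0$ for $r\ge0$, and $\Lambda(0)>0$. Thus $\Var Z_c<2\int_0^\infty\Lambda=v(h)$.
\end{proof}

\section{Proof of Theorem \ref{ThmBias} (bias expansion)}\label{SecBias}
\subsection{An approximately invariant density}
Let $\cL$ be the space of functions or vector fields $u$ on $\R^d$ with $\|u\|_{1,p}:=\int|u|V_p\dd z<\infty$ for every $p$. Convergence in $\cL$ means convergence in each of these norms.

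We use the following result of Bogachev, Krylov and R\"ockner (1996). If a probability measure $\pi$ satisfies $\pi(|b|^2)<\infty$ and $\pi(\cA f)=0$ for all $f\in C_c^\infty$, then it has a density $\varpi\in W^{1,1}_{\rm loc}$ with $\int|\nabla\varpi|^2/\varpi<\infty$. By the Cauchy--Schwarz inequality, $\nabla\varpi\in\cL$. Consequently
\[
\psi:=\dv(\varpi b)\in\cL,\qquad\int\psi=0,\qquad F:=-\tfrac12\varpi(\nabla b)b\in\cL.
\]
By \eqref{grad}, the coefficient $\mu(h)$ in \eqref{vmu} is well defined, and
\begin{equation}\label{mu2}
\mu(h)=\frac12\int\psi h+\int_0^\infty\Gamma(r)\dd r,\qquad\Gamma(r):=\int\langle F,\nabla P_rh\rangle.
\end{equation}
The next lemma is proved in Appendix \ref{AppB}. The functions $\rho_\eta$ need not be non-negative.

\begin{lemma}\label{LemRho}
Let $s_0:=\min(1,1/(2L))$. For $0<\eta\le s_0$ there are $\rho_\eta,F_\eta\in\cL$ such that $\int\rho_\eta=1$, $\|\rho_\eta-\rho_{\eta'}\|_{1,p}\le C|\eta-\eta'|$, and
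\begin{equation}\label{defect}
\int\rho_\eta\,(Q_\eta f-f)=\eta^2\int\langle F_\eta,\nabla G_\eta f\rangle,\qquad f\in\cP.
\end{equation}
As $\eta\to0$, $(\rho_\eta-\varpi)/\eta\to\psi/2$ and $F_\eta\to F$ in $\cL$.
\end{lemma}

We also need an elementary observation. If $C^1$ functions $f_l$ converge pointwise to a $C^1$ function $f$, and $|\nabla f_l|\le CV_p$, then
\begin{equation}\label{weakstar}
\int\langle F,\nabla f_l\rangle\to\int\langle F,\nabla f\rangle.
\end{equation}
To see this, approximate $F$ in $\|\cdot\|_{1,p}$ by smooth compactly supported fields and integrate by parts.

\subsection{Proof of Theorem \ref{ThmBias}}
\begin{proof}
Fix $m$ with $\eta_m\le s_0$, and let $\pi_k$ be the signed measure with density $\rho_{\eta_k}$. For $m<k\le j$, put $\Gamma_{k,j}:=\int\langle F_{\eta_k},\nabla\wQ_{k,j}h\rangle$. Telescoping and \eqref{defect} give
\[
\pi_m(Q_{m,j}h)-\pi_j(h)=\sum_{k=m+1}^j\Big[(\pi_{k-1}-\pi_k)(Q_{k-1,j}h)+\eta_k^2\Gamma_{k,j}\Big].
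\]
The measures ${\rm Law}(\theta_m)-\pi_m$ and $\pi_{k-1}-\pi_k$ have total mass zero. By \eqref{ergQ} and Lemma \ref{LemRho},
\begin{equation}\label{onetime}
\E\hb(\theta_j)=(\pi_j-\pi)(h)+\sum_{k=m+1}^j\eta_k^2\Gamma_{k,j}+O\Big(\sum_{k=m+1}^jd_ke^{-\lambda(t_j-t_{k-1})}\Big),
\end{equation}
where $d_k:=\eta_{k-1}-\eta_k+1_{\{k=m+1\}}$ is non-negative and summable. We sum \eqref{onetime} over $m<j\le n$. The left side gives $\E S_n+O(1)$. By Lemma \ref{LemRho}, the first term on the right gives $t_n(\frac12\int\psi h+o(1))$.

\underline{The last term of \eqref{onetime}.} By the Cauchy--Schwarz inequality, for $k\le n$,
\[
\frac1{\sqrt{T_n}}\sum_{j=k}^ne^{-\lambda(t_j-t_{k-1})}\le\frac1{\sqrt{T_n}}\int_{t_{k-1}}^{t_n}w(t)e^{-\lambda(t-t_{k-1})}\dd t\le C.
\]
For fixed $k$, splitting the integral at $t_{k-1}+M$ shows that the upper limit as $n\to\infty$ is at most $Ce^{-\lambda M}$ for every $M$. So the limit is zero. Since $\sum d_k<\infty$, dominated convergence shows that the last term of \eqref{onetime} contributes $o(\sqrt{T_n})$.

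\underline{The middle term of \eqref{onetime}.} Put $\Gamma(s,r):=\Gamma_{k,j}$ when $s\in[t_{k-1},t_k)$ and $s+r\in[t_{j-1},t_j)$. Then $t_j-t_{k-1}\ge r$, so \eqref{grad} gives $|\Gamma(s,r)|\le C\omega(r)$.

Fix $r>0$ and let $s\to\infty$, so that $t_j-t_{k-1}\to r$. By \eqref{grad}, $\wQ_{k,j}h-Q_{k-1,j}h\to0$ pointwise. By \eqref{girs} and \eqref{mom}, $Q_{k-1,j}h\to P_rh$ pointwise. Hence \eqref{weakstar} and $F_{\eta_k}\to F$ give $\Gamma(s,r)\to\Gamma(r)$.

The integral of $w(t)/w(s)$ over $(s,t)\in[t_{k-1},t_k)\times[t_{j-1},t_j)$ equals $\eta_k^2$. The diagonal terms satisfy $\sum_{m<k\le n}\eta_k^2|\Gamma_{k,k}|\le C\sum_{k\le n}\eta_k^{3/2}=o(t_n)$. Therefore
\[
\sum_{m<k\le j\le n}\eta_k^2\Gamma_{k,j}=\int_0^{t_n-t_m}\int_{t_m}^{t_n-r}\frac{w(s+r)}{w(s)}\Gamma(s,r)\dd s\dd r+o(t_n).
\]
If the ratio of weights is replaced by $1$, the double integral becomes $t_n(\int_0^\infty\Gamma+o(1))$, by dominated convergence. The error made in this replacement is at most
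\[
C\int_0^{t_n}\omega(r)E_n(r)\dd r,\qquad E_n(r):=\int_0^{t_n-r}\frac{w(s+r)-w(s)}{w(s)}\dd s.
\]
On $[0,\infty)$ the function $w$ is non-decreasing, is at least $1$, and tends to infinity. Also
\[
\int_0^{t_n-r}[w(s+r)-w(s)]\dd s\le\int_{t_n-r}^{t_n}w\le\sqrt{rT_n}.
\]
Thus, for every $M\ge0$,
\[
0\le E_n(r)\le Mw(M+r)+\sqrt{rT_n}/w(M).
\]
Taking $M=0$ gives $E_n(r)/\sqrt{T_n}\le\sqrt r$. Taking $M$ large gives $E_n(r)/\sqrt{T_n}\to0$ for each $r$. By dominated convergence the error is $o(\sqrt{T_n})$. In view of \eqref{mu2}, the expansion is proved.

\underline{The functional $\mu$ is not zero.} Let $h_0:=\cA|z|^2=2\langle z,b\rangle+|\sigma|^2$. Dynkin's formula and \eqref{ergP} give $\pi(h_0)=0$ and $\varphi=|z|^2-\pi(|z|^2)$. Integrating by parts in \eqref{vmu},
\[
\mu(h_0)=-\tfrac12\pi(\langle b,\nabla h_0\rangle)+\pi(\langle(\nabla b)b,z\rangle)=-\pi(|b|^2).
\]
This is negative, because $b$ does not vanish outside a ball. Choose $h_l\in C_c^\infty$ with $h_l\to h_0$ pointwise and $\sup_l[h_l]_2<\infty$. Then \eqref{mu2}, \eqref{grad}, \eqref{weakstar} and dominated convergence give $\mu(h_l)\to\mu(h_0)$. So $\mu(h_l)\ne0$ for large $l$.
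\end{proof}

\appendix
\section{Proof of lemmas in Section \ref{SecAux}}\label{AppA}
\subsection{Proof of Lemma \ref{LemKernel}}
\underline{Proof of \eqref{mom}.} By Jensen's inequality it suffices to treat even integers $p$. Put $\Delta=\eta b(z)+\sqrt\eta\,\sigma\xi_1$ and expand $V_p(z+\Delta)=(V_2(z)+2\langle z,\Delta\rangle+|\Delta|^2)^{p/2}$. For $\eta\le1$ this gives
\[
Q_\eta V_p\le V_p+p\eta\langle z,b\rangle V_{p-2}+C\eta V_{p-2}+C\eta^2V_p.
\]
For small $\eta$ the right side is at most $(1-\lambda\eta)V_p+C\eta$, and we iterate. The finitely many larger steps only change the constant. For $P_t$ we use $\cA V_p\le-\lambda V_p+C$.

\underline{A change of measure.} Suppose that $\tau:=t_j-t_{k-1}\le2$. Start from $\vartheta_k:=y+\sqrt{\eta_k}\sigma\xi_k$ and continue by the recursion \eqref{EM}, so that $\wQ_{k,j}f(y)=\E f(\vartheta_j)$. For $e\in\R^d$ and $k\le l\le j$, put $\vartheta'_l:=\vartheta_l+(t_j-t_l)e/\tau$. Then $\vartheta'_j=\vartheta_j$. Moreover, $\vartheta'$ is obtained by the same construction from the point $y+e$ and the noises $\xi_l+\sqrt{\eta_l}\,u_l$, where
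\[
u_l:=\sigma^{-1}\big(1_{\{l>k\}}[b(\vartheta_{l-1})-b(\vartheta'_{l-1})]-e/\tau\big),\qquad|u_l|\le C|e|/\tau.
\]
The $u_l$ are predictable. So these noises are independent standard Gaussian vectors under the density
\[
\cE:=\exp\Big(-\sum_{l=k}^j\sqrt{\eta_l}\langle u_l,\xi_l\rangle-\frac12\sum_{l=k}^j\eta_l|u_l|^2\Big).
\]
Thus $\wQ_{k,j}f(y+e)=\E[f(\vartheta_j)\cE]$, with $\E\cE=1$ and $\E\cE^2\le\exp(C|e|^2/\tau)$. Applying the Cauchy--Schwarz inequality and letting $e\to0$, we get
\begin{equation}\label{shortgrad}
|\nabla\wQ_{k,j}f|\le C\tau^{-1/2}(\wQ_{k,j}f^2)^{1/2}\le C\tau^{-1/2}[f]_pV_p.
\end{equation}
The Paley--Zygmund inequality gives
\begin{equation}\label{overlap}
\TV\big(\wQ_{k,j}(y,\cdot),\wQ_{k,j}(y+e,\cdot)\big)\le1-\E\min(1,\cE)\le1-\tfrac18\exp(-C|e|^2/\tau).
\end{equation}
Girsanov's theorem, applied to $X_s+(1-s/\tau)e$, gives the same two bounds for $P_\tau$.

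\underline{Proof of \eqref{ergP} and \eqref{ergQ}.} By \eqref{mom} there are $R_0\ge2$ and $A>0$ such that $KV_p\le V_p/2+A$ for every kernel $K=Q_{i,j}$ with $t_j-t_i\ge R_0$. Write $U:=V_p(y)+V_p(z)$. Apply \eqref{overlap} to an initial time interval with length in $[1,2]$. This yields $\varepsilon>0$, independent of $i$ and $j$, such that $\TV(K(y,\cdot),K(z,\cdot))\le1-\varepsilon$ whenever $U\le8A$.

Let $\beta:=\varepsilon/(2A)$, and suppose that $|f(y)-f(z)|\le2+\beta U$ for all $y,z$. A maximal coupling gives
\[
|Kf(y)-Kf(z)|\le\begin{cases}2-\varepsilon+\beta U/2,&U\le8A,\\ 2+3\beta U/4,&U>8A.\end{cases}
\]
In both cases the bound is at most $\varrho(2+\beta U)$, with $\varrho<1$ depending only on $\varepsilon$. Iterate over blocks with length in $[R_0,R_0+1]$, and use \eqref{mom} for the remaining block. This proves \eqref{ergQ}. The same argument applies to $P_t$, and integrating in $y$ against $\pi$ gives \eqref{ergP}.

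\underline{Proof of \eqref{grad}.} For $t_j-t_{k-1}\le2$ use \eqref{shortgrad}. Otherwise choose $l$ with $t_l-t_{k-1}\in[1,2]$. Apply \eqref{shortgrad} to the kernel $\wQ_{k,l}$ and the function $Q_{l,j}f-Q_{l,j}f(0)$, then use \eqref{ergQ} and decrease $\lambda$. The proof for $P_t$ is the same.

\underline{Proof of \eqref{girs}.} Let $\underline s$ be the last grid point not exceeding $s$. By Girsanov's theorem and \eqref{mom}, the relative entropy of the first law with respect to the second is at most
\[
\frac12\int_{t_i}^{t_i+R}\E|\sigma^{-1}(b(Y_s)-b(Y_{\underline s}))|^2\dd s\le CR\eta_{i+1}V_2(z).
\]
Pinsker's inequality completes the proof.\qed

\subsection{Proof of Lemma \ref{LemPoisson}}
The statements about $\varphi$ follow from \eqref{ergP}, \eqref{grad} and the semigroup property. Apply It\^o's formula to the martingale $t\mapsto P_{s-t}\hb(X^*_t)$, which converges in $L^2$ to $\hb(X^*_s)$ as $t\uparrow s$. We obtain
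\[
\hb(X^*_s)=P_s\hb(X^*_0)+\int_0^s\langle\sigma^\intercal\nabla P_{s-t}\hb(X^*_t),{\rm d}B_t\rangle.
\]
The stochastic integral has variance at most $\Lambda(0)$, so the stochastic Fubini theorem gives \eqref{rep}. For $f\equiv1$, taking variances in \eqref{rep} yields
\[
2\int_0^R(R-r)\Lambda(r)\dd r=O(1)+\int_0^R\pi\Big(\Big|\sigma^\intercal\int_0^t\nabla P_s\hb\dd s\Big|^2\Big)\dd t.
\]
Divide by $R$ and let $R\to\infty$ to get $2\int_0^\infty\Lambda=v(h)$. If $v(h)=0$, then $\varphi$ is constant, so $\int_0^tP_s\hb\dd s=0$ for all $t$. By strong continuity, $\hb=0$ almost everywhere.\qed

\subsection{Proof of Lemma \ref{LemMix}}
We may assume $s\in[t_i,t_{i+1})$ and $t\in[t_j,t_{j+1})$, so that $t_j-t_i\ge t-s-1$. By the Markov property, $\E[U'\mid\theta_0,\dots,\theta_j]=f(\theta_j)$ for a bounded function $f$. By \eqref{ergQ} and \eqref{mom},
\[
|\E UU'-\E U\,\E U'|=\big|\E\big[U\big(Q_{i,j}f(\theta_i)-\E Q_{i,j}f(\theta_i)\big)\big]\big|\le C[f]_p\,e^{-\lambda(t-s)}\,\E[|U|V_p(\theta_i)].
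\]
This proves \eqref{mix}. The same computation applies when $U$ and $U'$ are products of at most three values of $H$, since \eqref{mom} then gives $[f]_p\le C$ for a suitable $p$. As $H$ is centered, we get the bound on $\E H_sH_t$. For $s_1\le\cdots\le s_4$ we also get
\[
|\E H_{s_1}H_{s_2}H_{s_3}H_{s_4}|\le C\min\big(e^{-\lambda(s_2-s_1)},e^{-\lambda(s_4-s_3)}\big)\le Ce^{-\lambda(s_2-s_1)/2}e^{-\lambda(s_4-s_3)/2}.
\]
Hence, for $f$ as in \eqref{L4},
\[
\E\Big(\int fH\Big)^4\le C\Big(\iint|f(s)f(t)|e^{-\lambda|t-s|/2}\dd s\dd t\Big)^2\le C\|f\|_2^4.
\]
The bound by $\|f\|_1$ is Minkowski's inequality. For $X^*$, use \eqref{ergP} in place of \eqref{ergQ}.\qed

\subsection{Proof of Lemma \ref{LemCoup}}
Fix $R,M>0$. For large $t$, choose a grid point $t_i\in[t-R-M-2,t-R-M-1]$. By \eqref{girs}, \eqref{ergP} and \eqref{mom}, the laws of $\{Y_{t+s}\}$ and $\{X^*_s\}$ on $-R-1\le s\le R$ are at total variation distance at most
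\[
C\sqrt{(2R+M+2)\eta_{i+1}}+Ce^{-\lambda M}.
\]
Since $M$ is arbitrary, this distance tends to zero as $t\to\infty$. Take a maximal coupling on this window and extend it to the whole processes.

Let $|s|\le R$ and $t+s\in[t_k,t_{k+1})$. Outside an event whose probability tends to zero, $\theta_k=X^*_{t_k-t}$. Since fourth moments are bounded,
\[
\|\hb(\theta_k)-\hb(X^*_s)\|_{L^2}\le o(1)+\big[2\Lambda(0)-2\Lambda(t+s-t_k)\big]^{1/2}=o(1),
\]
uniformly in $s$. In particular $\E\hb(\theta_k)\to0$, so $\hb(\theta_k)$ may be replaced by $H_{t+s}$. Letting $R$ grow sufficiently slowly with $t$ gives one family of couplings that works for all $R$.\qed

\subsection{Proof of Lemma \ref{LemGauss}}
Choose $r_n\to\infty$ with $r_n\|f_n\|_\infty^2\to0$. From each $I_n^i$ delete its initial segment of length $r_n$, or the whole interval if it is shorter. By \eqref{L4}, this changes each integral by $o(1)$ in $L^4$. By \eqref{mix}, the joint characteristic function of the $m$ integrals is then the product of the individual ones, up to $o(1)$. So it suffices to treat $m=1$. Write $\ell=\ell_1$.

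We first compute the variance:
\[
\E\Big(\int f_nH\Big)^2=2\int_0^\infty\int f_n(s)f_n(s+r)\,\E[H_sH_{s+r}]\dd s\dd r.
\]
The total variation of $f_n$ on $\R$ is at most $2\|f_n\|_\infty$. Hence $\|f_n(\cdot+r)-f_n\|_2^2\le2r\|f_n\|_\infty^2\to0$. Bounded sets of $s$ contribute $o(1)$, and $\E H_sH_{s+r}\to\Lambda(r)$ as $s\to\infty$ by Lemma \ref{LemCoup}. So the inner integral tends to $\ell\Lambda(r)$. It is bounded by $Ce^{-\lambda r}$, and therefore the variance tends to $\ell v(h)$.

Now divide $I_n$ into $M$ intervals on which $f_n^2$ has equal integrals. By the above, the $M$ pieces of $\int f_nH$ are asymptotically independent, and each has variance tending to $\ell v(h)/M$. They are centered, and by \eqref{L4} their third absolute moments are at most $CM^{-3/2}$. For fixed $u\in\R$ and large $M$,
\[
\limsup_{n\to\infty}\Big|\E e^{{\rm i}u\int f_nH}-\Big(1-\frac{u^2\ell v(h)}{2M}\Big)^M\Big|\le\frac{C|u|^3}{\sqrt M}.
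\]
Letting $M\to\infty$ completes the proof.\qed

\section{Proof of lemmas in Sections \ref{SecLim} and \ref{SecBias}}\label{AppB}
\subsection{Proof of Lemma \ref{LemExp}}
Put $\beta_0:=K_1/(2|\sigma|^2)$, $C_0:=2K_2+|\sigma|^2$ and $q_0:=K_1\beta_0$. For $0\le\beta\le\beta_0$,
\begin{equation}\label{explyap}
\cA e^{\beta|z|^2}\le\beta(C_0-K_1|z|^2)e^{\beta|z|^2}.
\end{equation}
So $V=e^{\beta_0|z|^2}$ satisfies $\cA V\le C-V$, and hence $\pi(V)<\infty$.

Let $q:[0,R]\to[0,q_0]$ be Borel, and put $\beta(t):=\int_t^Re^{-K_1(s-t)}q(s)\dd s$. Then $\beta\le\beta_0$, $\beta'=K_1\beta-q$ almost everywhere, and $\int\beta\le\int q/K_1$. By It\^o's formula and \eqref{explyap}, the process
\[
\exp\Big(\beta(t)|X^*_t|^2+\int_0^t\big[q(s)|X^*_s|^2-C_0\beta(s)\big]\dd s\Big)
\]
is a supermartingale. Consequently
\begin{equation}\label{quad}
\log\E\exp\Big(\int_0^Rq(s)V_2(X^*_s)\dd s\Big)\le C(1+\|q\|_1).
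\end{equation}

By stationarity we may assume that $f$ is supported in $[0,R]$. Let $\delta>0$ be a constant to be chosen. Apply \eqref{rep} to $f1_{\{|f|\le\delta\}}$ and write
\[
\int f(s)\hb(X^*_s)\dd s=A_1+A_2+A_3,
\]
where $A_1$ is the integral over $\{|f|>\delta\}$, $A_2=u_0(X^*_0)$, and $A_3$ is the stochastic integral. By H\"older's inequality it suffices to prove $\log\E e^{3A_i}\le C(1+\|f\|_2^2)$ for each $i$.

For $A_1$, use $3|f\hb|\le Cf^2+q_0V_2$. Then apply \eqref{quad} with $q=q_01_{\{|f|>\delta\}}$, for which $\|q\|_1\le q_0\|f\|_2^2/\delta^2$. For $A_2$, \eqref{ergP} gives $|u_0|\le C\delta V_1$, so $\E e^{3A_2}\le C$.

By \eqref{grad}, the quadratic variation of $A_3$ is at most $\int_0^Rk(t)^2V_2(X^*_t)\dd t$, where
\[
k(t):=C\int_t^R\min(|f(s)|,\delta)\,\omega(s-t)\dd s.
\]
Since $\omega$ is integrable, Young's inequality gives $\|k\|_\infty\le C\delta$ and $\|k\|_2\le C\|f\|_2$. Fix $\delta$, independently of $f$, so that $18k^2\le q_0$. The exponential supermartingale of $6A_3$ and the Cauchy--Schwarz inequality give
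\[
\E e^{3A_3}\le\Big[\E\exp\Big(18\int_0^Rk(t)^2V_2(X^*_t)\dd t\Big)\Big]^{1/2},
\]
and \eqref{quad} applies.\qed

\subsection{Proof of Lemma \ref{LemRho}}
\underline{Construction of $\rho_\eta$.} Put $q(\zeta):=|\sigma^\intercal\zeta|^2/2$, so that $G_\eta$ is the Fourier multiplier $e^{-\eta q}$. The stationary equation $\frac12{\rm tr}(\sigma\sigma^\intercal\nabla^2\varpi)=\psi$, which holds in the sense of distributions, reads $\widehat\psi=-q\widehat\varpi$.

Let $\kappa(y):=y/(e^y-1)$. The function $-\kappa'\circ q$ is a real even Schwartz function. So it is the Fourier transform of a real Schwartz function $J$, and $\int J=-\kappa'(0)=\frac12$. With $J_s(z):=s^{-d/2}J(z/\sqrt s)$, define
\[
\rho_\eta:=\varpi+\int_0^\eta J_s*\psi\dd s.
\]
Since $V_p(y+z)\le CV_p(y)V_p(z)$, the family $\{J_s*\psi\}_{s\le1}$ is bounded in $\cL$ and tends to $\psi/2$ as $s\to0$. Each member has integral zero. This proves all claims that concern $\rho_\eta$ alone.

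Moreover, $\widehat\rho_\eta=\big(1+\int_0^\eta q\,\kappa'(sq)\dd s\big)\widehat\varpi=\kappa(\eta q)\widehat\varpi$. The identity $\kappa(y)=e^{-y}(\kappa(y)+y)$ therefore gives
\begin{equation}\label{key}
\rho_\eta=G_\eta(\rho_\eta-\eta\psi).
\end{equation}

\underline{Transport by $\Phi_s$.} For $s\le s_0$, the map $\Phi_s$ is a bi-Lipschitz bijection of $\R^d$, and $V_p\circ\Phi_s$ is comparable to $V_p$ uniformly in $s$. Its Jacobian determinant satisfies $2^{-d}\le D_s\le2^d$ and $D_s=1+s\dv b+O(s^2)$, uniformly almost everywhere. Let $\Phi_{s\#}u:=(u/D_s)\circ\Phi_s^{-1}$ be the density of the image of $u\dd z$ under $\Phi_s$.

The maps $u\mapsto u\circ\Phi_s$ and $u\mapsto\Phi_{s\#}u$ are uniformly bounded in $\|\cdot\|_{1,p}$. As $s\to0$ they converge to the identity on continuous compactly supported functions, and hence on $\cL$. If $u,\nabla u\in\cL$, then
\[
\frac{(u\circ\Phi_s)D_s-u}s=(u\circ\Phi_s)\frac{D_s-1}s+\int_0^1\langle\nabla u\circ\Phi_{rs},b\rangle\dd r\to\dv(ub)\quad\text{in }\cL.
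\]
Here the identity is clear for smooth $u$ and extends by mollification. Since $\Phi_{s\#}[(u\circ\Phi_s)D_s]=u$, applying $\Phi_{s\#}$ gives
\begin{equation}\label{transport}
(\Phi_{s\#}u-u)/s\to-\dv(ub)\quad\text{in }\cL.
\end{equation}

\underline{Proof of \eqref{defect}.} Let $f\in\cP$ and $\phi:=G_\eta f$. This function is smooth, and it has polynomial growth together with its gradient. By \eqref{key} and the symmetry of $G_\eta$,
\[
\int\rho_\eta f=\int(\rho_\eta-\eta\psi)\phi=\int\rho_\eta\phi+\eta\int\langle\varpi b,\nabla\phi\rangle.
\]
On the other hand,
\[
\int\rho_\eta Q_\eta f=\int\rho_\eta\,\phi\circ\Phi_\eta=\int\rho_\eta\phi+\int_0^\eta\int\langle\Phi_{s\#}(\rho_\eta b),\nabla\phi\rangle\dd z\dd s,
\]
where $\Phi_{s\#}$ acts on each component. Subtracting, we obtain \eqref{defect} with
\[
F_\eta:=\frac1{\eta^2}\int_0^\eta\Big[\Phi_{s\#}\big((\rho_\eta-\varpi)b\big)+\Phi_{s\#}(\varpi b)-\varpi b\Big]\dd s.
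\]
Finally, use $(\rho_\eta-\varpi)/\eta\to\psi/2$ and \eqref{transport} with $u=\varpi b_i$. The $i$-th component of $F_\eta$ converges in $\cL$ to
\[
\tfrac12\psi b_i-\tfrac12\dv(b_i\varpi b)=-\tfrac12\varpi\langle\nabla b_i,b\rangle,
\]
which is the $i$-th component of $F$.\qed

\end{document}
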